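# INCOMPLETE LEARNING IN DYNAMIC ALLOCATION: A PROOF WITHOUT INDICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The incomplete learning theorem of Brezzi and Lai for discounted multi-armed bandits is derived from a single comparison of two policies, without allocation indices or optimal stopping. The theorem is obtained under its original hypotheses, with one exception. If the mean reward is unbounded both above and below, its second part is false as stated. For that case we give a counterexample and prove a corrected statement.

**KEYWORDS:** Discounting, incomplete learning, multi-armed bandits, simulated observations.

## 1. INTRODUCTION

At each time \(t=1,2,\ldots\) an agent takes an action \(X_t\in\{a_1,\ldots,a_k\}\), where \(k\ge2\). Each use of \(a_j\) pays a fresh draw \(R(a_j)\) from a distribution \(F_{\theta_j}\) with finite mean \(\mu(\theta_j)\). The parameters \(\theta_j\in\Gamma\) are unknown and have independent priors \(\Pi^{(j)}\). For a given \(0<\beta<1\), the agent maximizes

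\[
\int\cdots\int E_{\theta_1,\ldots,\theta_k}\Big\{\sum_{t=0}^\infty\beta^tR(X_{t+1})\Big\}\,d\Pi^{(1)}(\theta_1)\cdots d\Pi^{(k)}(\theta_k). \tag{1.1}
\]

Gittins and Jones (1974) and Gittins (1979) solved this problem by an index rule. Rothschild (1974) and Banks and Sundaram (1992) found that an optimizing agent may never identify the best action. Theorem 2 of Brezzi and Lai (1999) states this for general rewards and priors, at fixed values of the parameters.¹ It asserts that (i) the agent almost surely settles on one action, and (ii) with positive probability that action is not the best. Their proof identifies the optimal rule through the index theorem and then estimates the index from both sides.

In Section 2 we work with optimality directly. An agent can always simulate the rewards of one action while actually taking another. That this deviation does not pay is an inequality between the two actions, and in Section 3 both parts of the theorem are read off from it.

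The theorem cannot be proved entirely as printed, because part (ii) can fail when \(\mu\) is unbounded both above and below (Example 3). We prove (i) as stated, and (ii) as stated whenever \(\mu\) is bounded on at least one side. In the remaining case we prove (ii) under a condition implied by one that the original proof uses tacitly. The constant in our condition cannot be lowered, and both examples of Brezzi and Lai are covered.

## 2. A NECESSARY CONDITION FOR OPTIMALITY

A *belief* is a product distribution \(\pi=\pi_1\times\cdots\times\pi_k\) for \((\Theta_1,\ldots,\Theta_k)\) under which each \(M_j=\mu(\Theta_j)\) is integrable. In this section \(E\) denotes expectation when the parameters are drawn from \(\pi\). The *value* of a policy is (1.1) with \(\pi\) as the prior. Given the parameters and the past, a use of \(a_h\) has expected reward \(M_h\), so the value equals

\[
\sum_{h=1}^kE[M_hW_h],\qquad\text{where }W_h=\sum_{t=0}^\infty\beta^t1_{\{X_{t+1}=a_h\}}. \tag{2.1}
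\]

Policies may randomize. This does not raise the maximal value, since fixing the random input leaves a nonrandomized policy. An action is *optimal at* \(\pi\) if some policy of maximal value begins with it.

Put \(b=\beta/(1-\beta)\) and

\[
g(x)=x+bx^+=\max_{1\le w\le1+b}wx. \tag{2.2}
\]

The function \(g\) is increasing, convex, subadditive and Lipschitz, and \(g(x)=x\) for \(x\le0\).

**THEOREM 1:** *If \(a_i\) is optimal at \(\pi\), then*

\[
Eg(M_i-M_j)\ge0\qquad\text{for every }j\ne i. \tag{2.3}
\]

**PROOF:** Let \(\varphi\) be a policy of maximal value that begins with \(a_i\), and let \(W_1,\ldots,W_k\) be its weights in (2.1). Draw an independent \(\Theta_i'\) from \(\pi_i\), and consult \(\varphi\) as an adviser in the following way.

- When \(\varphi\) recommends \(a_h\) with \(h\ne i\), take \(a_h\) and report the reward to \(\varphi\).
- When \(\varphi\) recommends \(a_i\), take \(a_j\), conceal the reward, and report a simulated draw from \(F_{\Theta_i'}\).

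The adviser faces the bandit with \(\Theta_i'\) in place of \(\Theta_i\). Since \(\pi\) is a product, this bandit also has prior \(\pi\). Hence the recommendations and \((\Theta_h)_{h\ne i}\) have the same joint distribution as when \(\varphi\) is obeyed. The value of the new policy is therefore (2.1) with the term \(E[M_iW_i]\) replaced by \(E[M_jW_i]\). Since \(\varphi\) has maximal value and \(1\le W_i\le1+b\),

\[
0\le E[(M_i-M_j)W_i]\le Eg(M_i-M_j).\qquad\square
\]

Inequality (2.3) can be written as \(E(M_i-M_j)^+\ge(1-\beta)E(M_j-M_i)^+\). In words, the expected gain of an optimal action over any rival is at least \(1-\beta\) times its expected loss.

If the agent's rule is instead *defined* as the index rule, (2.3) can be checked directly, again without the index theorem. The index of \(a_i\) is \(\nu_i=\sup_\tau E[M_iD_\tau]/E[D_\tau]\). Here \(\tau\ge1\) ranges over stopping times for the rewards of \(a_i\), and \(D_\tau=\sum_{t=0}^{\tau-1}\beta^t\in[1,1+b]\). Taking \(\tau=1\) shows that \(\nu_j\ge EM_j\). So if \(\nu_i\ge\nu_j\), independence and Jensen's inequality give

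\[
Eg(M_i-M_j)\ge Eg(M_i-EM_j)\ge Eg(M_i-\nu_i)\ge\sup_\tau E[(M_i-\nu_i)D_\tau]=0.
\]

The last inequality is the known perfect-information bound on the index (Gutin and Farias (2016); Russo (2019, Section 3.3)). Theorem 1 is a counterpart of that bound in which no index appears. Simulating observations is also an old device, familiar from Blackwell's (1953) comparison of experiments.

## 3. LONG-RUN BELIEFS AND ACTIONS UNDER AN OPTIMAL RULE

Let \(Y_{j,1},Y_{j,2},\ldots\) be the successive rewards of \(a_j\). Under \(P_{\theta_1,\ldots,\theta_k}\) these \(k\) sequences are independent. Let \(\Pi_n^{(j)}\) be the posterior given \(Y_{j,1},\ldots,Y_{j,n}\), with \(\Pi^{(j)}_0=\Pi^{(j)}\). Write \(E_{j,n}\) for expectation under \(\Pi_n^{(j)}\), and \(\hat\mu_{j,n}\) and \(\sigma_{j,n}\) for the corresponding mean and standard deviation of \(M_j\). As in Brezzi and Lai, these means are understood to be finite. Let \(N_t(j)\) count the uses of \(a_j\) up to time \(t\le\infty\), and let \(\ell=\inf_{\theta\in\Gamma}\mu(\theta)\).

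The belief after time \(t\) is the product of the \(\Pi^{(j)}_{N_t(j)}\). An *optimal rule* always takes an action that is optimal at the current belief.² We use only the fact that the chosen action satisfies (2.3), so everything below applies to the index rule as well.

The conditions of Brezzi and Lai, imposed for all \(\theta\in\Gamma\) and all \(j\), are as follows.

(C1) \(\hat\mu_{j,n}\to\mu(\theta)\) and \(\sigma_{j,n}\to0\), \(P_\theta\)-almost surely.

(C2) \(\hat\mu_{j,n}>\ell\) for all \(n\), \(P_\theta\)-almost surely.³

(C3) For each \(\lambda>\ell\) there is an \(m\) with \(P_\theta\{\hat\mu_{j,m}<\lambda\}>0\).

When \(\mu\) is unbounded both above and below, we need the following strengthening of (C3).

(C3′) For each real \(\lambda\) there is an \(m\) with \(P_\theta\{\hat\mu_{j,m}+bE_{j,m}M_j^+<\lambda\}>0\).

**THEOREM 2:** *Assume (C1). Fix \(\theta_1,\ldots,\theta_k\) with distinct means, the largest being \(\mu(\theta_{j^*})\), and write \(P=P_{\theta_1,\ldots,\theta_k}\). The following hold under every optimal rule and under the index rule.*

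*(i) \(P\{N_\infty(j)=\infty\text{ for exactly one }j\}=1\).*

*(ii) Suppose that \(\min_i\mu(\theta_i)>\ell\) and that (C2) and (C3) hold. If \(\mu\) is unbounded both above and below, suppose also (C3′). Then \(P\{N_\infty(j^*)<\infty\}>0\).*

**PROOF:** By (C1), almost surely, for every \(j\),

\[
E_{j,n}|M_j-\mu(\theta_j)|\le\sigma_{j,n}+|\hat\mu_{j,n}-\mu(\theta_j)|\to0. \tag{3.1}
\]

(i) Suppose that (3.1) holds and that \(a_i\) and \(a_j\) are both used infinitely often, where \(\mu(\theta_i)<\mu(\theta_j)\). Since \(g\) is Lipschitz, the left side of (2.3) at the current belief tends to \(\mu(\theta_i)-\mu(\theta_j)<0\). Thus \(a_i\) is eventually never chosen, a contradiction.

(ii) Label the actions so that \(j^*=1\). Subtracting a constant from all rewards, we may assume that \(\ell=0\) or \(\ell=-\infty\). Put

\[
U_m=E_{1,m}\,g(M_1),\qquad L_n=-E_{2,n}\,g(-M_2),\qquad L=\inf_{n\ge0}L_n.
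\]

By (2.3) and subadditivity, \(a_1\) can be chosen after \(m\) uses of \(a_1\) and \(n\) uses of \(a_2\) only if \(U_m\ge L_n\). Hence \(U_m<L\) implies \(N_\infty(1)\le m\). As \(U_m\) and \(L\) depend on different reward sequences,

\[
P\{N_\infty(1)\le m\}\ge P\{U_m<\lambda\}\,P\{L\ge\lambda\}\qquad\text{for all }m\text{ and }\lambda. \tag{3.2}
\]

By (3.1), \(L_n\to-g(-\mu(\theta_2))\) almost surely. The terms and the limit all exceed \(\ell\): they are finite, and when \(\ell=0\) they equal \(\hat\mu_{2,n}\) and \(\mu(\theta_2)\), which are positive by hypothesis. So \(L>\ell\) almost surely, and we can fix \(\lambda>\ell\) with \(P\{L\ge\lambda\}>0\).

It remains to find \(m\) with \(P\{U_m<\lambda\}>0\). If \(\ell=0\), then \(U_m=(1+b)\hat\mu_{1,m}\). If \(\ell=-\infty\) and \(\mu\) is bounded above, then \(U_m\le\hat\mu_{1,m}+b\sup_\Gamma\mu^+\). In both cases (C3) supplies \(m\), and in the remaining case (C3′) does. \(\square\)

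Thus the beliefs about all actions but one stop changing after a finite time. With positive probability the best action is among those abandoned.

The need for (C3′) can be traced to display (3.4) of Brezzi and Lai. For a number \(\eta>\ell\), they infer from (C1) and (C3) that

\[
P_\theta\{\hat\mu_{1,m}+(1-\beta)^{-1}\sigma_{1,m}<\eta\}>0\quad\text{for some }m. \tag{3.3}
\]

But \(\sigma_{1,m}\) need not be small on the rare event that (C3) provides. If (3.3) is assumed for all \(\eta\), then (C3′) follows for that action, because \(b<(1-\beta)^{-1}\) and

\[
E_{j,m}M_j^+\le\sigma_{j,m}\qquad\text{whenever }\hat\mu_{j,m}\le0. \tag{3.4}
\]

The first two examples below are those of Brezzi and Lai. The third shows that (C3′) cannot be omitted.

**EXAMPLE 1:** Let the rewards be \(N(\theta,1)\) and the priors \(N(\mu_0,v)\). Then \(\ell=-\infty\) and

\[
\hat\mu_{j,n}=\frac{\mu_0/v+Y_{j,1}+\cdots+Y_{j,n}}{n+1/v},\qquad\sigma_{j,n}^2=\frac1{n+1/v},
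\]

so (C1) and (C2) hold. Since \(\hat\mu_{j,1}\) is a nondegenerate normal variable and \(\sigma_{j,1}\) is a constant, (3.4) gives (C3′), and hence (C3), with \(m=1\).

**EXAMPLE 2:** For Bernoulli rewards \(\mu\) is bounded, so Theorem 2 requires only the original conditions (C1)–(C3). The same is true of every model with nonnegative rewards.

**EXAMPLE 3:** Let \(k=2\) and let \(\beta\in(0,1)\) be arbitrary. Fix \(0<p<1\), and put \(\kappa=1+(1-p)b\) and \(p_n=pn/(n+1)\). Let \(\Gamma=\{\pm1,\pm2,\ldots\}\), and let both priors give mass \(2^{-n-1}\) to each of \(n\) and \(-n\).

Under \(\theta=\pm n\) the reward is \(0\) with probability \(p_n\). Otherwise it is \(n\) if \(\theta=n\), and \(-\kappa n\) if \(\theta=-n\). Thus \(\mu(n)=n(1-p_n)\) and \(\mu(-n)=-\kappa\mu(n)\), and the rewards have finite moments of all orders under the prior.

A nonzero reward reveals \(\theta\), so (C1) holds. Condition (C2) holds because \(\ell=-\infty\). After \(m\) zero rewards the posterior is symmetric, with mass at \(n\) proportional to \(2^{-n}p_n^m\). Comparison with the mass at \(n+1\) shows that the mass at \(n\) is at most \(2(p_n/p_{n+1})^m\), which tends to \(0\) as \(m\to\infty\). The positive integers keep total mass \(1/2\) and \(\mu(n)\to\infty\), so the posterior mean \(s_m\) of \(M_j^+\) tends to infinity. The posterior mean of \(M_j\) is

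\[
(1-\kappa)s_m=-(1-p)b\,s_m\to-\infty. \tag{3.5}
\]

A run of \(m\) zeros has positive probability under every \(\theta\), so (C3) holds.

Now take \((\theta_1,\theta_2)=(1,-1)\). All the original hypotheses of part (ii) are satisfied, with \(j^*=1\). We show that nevertheless \(N_\infty(1)=\infty\) almost surely.

Almost surely on \(\{N_\infty(1)<\infty\}\), there is a stage at which \(a_2\) is chosen although its mean \(c=\mu(-1)<0\) is already known. At that stage the posterior of \(\Theta_1\) is either the point mass at \(1\) or the symmetric posterior after some \(m\ge0\) zeros. Consider the policy that takes \(a_1\) once, keeps it forever if the reward is positive, and otherwise takes \(a_2\) forever. For the point mass, clearly \(E[M_1W_1]>0\). For the symmetric posterior, since \(p_n<p\),

\[
E[M_1W_1]\ge\{1+(1-p)b\}s_m-\kappa s_m=0.
\]

Hence \(\nu_1\ge0>c=\nu_2\), and the index rule does not choose \(a_2\). Nor does any optimal rule. Indeed, \(a_2\) yields no information, so if it were optimal the maximal value \(V\) would satisfy \(V\le c+\beta V\). Yet the policy just described has value

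\[
E[M_1W_1]+c\Big(\frac1{1-\beta}-EW_1\Big)>\frac c{1-\beta}.
\]

This proves the claim.

The example also shows that \(b\) is the smallest admissible constant in (C3′). Given \(0\le b'<b\), choose \(p\) with \((1-p)b>b'\). By (3.5), condition (C3′) then holds with \(b'\) in place of \(b\), while the conclusion of (ii) fails.

We close with a comparison to earlier proofs. Rothschild (1974) analyzes the dynamic programming equation for two Bernoulli arms. Banks and Sundaram (1992) treat finitely supported priors by means of indices, separating hyperplanes and martingale convergence.

Brezzi and Lai's proof is the closest to ours. The limiting argument in (i), and the idea behind (3.2) of pairing a bad start for the best action with a uniform lower bound for a rival, are theirs. What has been removed is the machinery beneath those steps: the index theorem, the optimal stopping problem, and the covariance estimate of the index. Theorem 1 replaces all three.

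Rosenberg, Solan and Vieille (2009) had already obtained a version of (i) without indices, by bounding the expected sum of an optimal rule's myopic losses. Their argument allows dependent arms, which ours does not. It works under the Bayesian mixture measure, so it gives (i) for almost every parameter vector under the prior, rather than for each vector with distinct means. It does not treat (ii).

Finally, the proof of Theorem 1 uses discounting only through \(1\le W_i\le1+b\). Theorem 2 therefore also holds for optimal rules under any positive discount weights \(\alpha_t\) such that \(\sum_{s>t}\alpha_s\le b\alpha_t\) for all \(t\), where optimality at each stage refers to the remaining weights. The index theorem does not cover this setting.

## Footnotes

¹ Statements and numbering attributed to Brezzi and Lai, including the statement refuted in Example 3, are those of the technical report. We have not compared its wording with the journal version.

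² Maximizing (1.1) constrains a rule only outside a null set of the mixture measure, and such a set can have positive probability at a fixed parameter vector. Optimality is therefore required at every stage. Ties may be broken in any measurable way.

³ We include \(n=0\). This adds nothing, since \(\hat\mu_{j,0}\) is the mean of \(\hat\mu_{j,1}\) under the mixture measure.
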